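\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Greg}{\mathcal G^{\mathrm{reg}}}
\newcommand{\Lc}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On dominant pole recovery with simulation induced kernels\\ for regularized LTI system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulation induced kernel describes a system by a nominal model and an uncertainty, and both are tuned by marginal likelihood. We determine what this tuning finds when the true system may have any order, finite or infinite. We treat discrete-time single-input-single-output systems, all-pole nominal models of order at most $\bar n$, and a compact hyper-parameter set. Suppose that the system has $\bar n$ simple dominant poles and an arbitrary remainder with faster exponential decay. For every input of bounded power that permits a polynomial rate, the tuned nominal poles then converge to the dominant poles at the minimax rate, up to a logarithmic factor. For wideband inputs and a nondegenerate remainder, this factor disappears, the number of dominant poles may be unknown and smaller than $\bar n$, and the impulse response error is minimax with the exact constant. If instead the system has order at most $\bar n$ and simple nonzero poles, and the input is persistently exciting, the same estimator finds the order. It then attains the Cram\'er--Rao bound asymptotically, provided that small positive decay factors are excluded from the search.
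\end{abstract}

\section{Introduction}

A model of a linear time-invariant (LTI) system is expected to reproduce the impulse response and also to reveal the dominant poles, that is, the slowest time constants and the least damped resonances. The system seldom has the low order that the user is willing to fit. One therefore wants an estimator that does both jobs when the fitted order is too low and loses nothing when it suffices.

The two main routes to LTI system identification meet different parts of this demand. The maximum likelihood/prediction error method (ML/PEM) is asymptotically efficient when the model order is correct. When the order is too low, it converges to a best approximation, whose poles are in general not poles of the system \cite[Chapters 8 and 9]{Ljung}. The kernel-based regularization method (KRM) \cite{PN10,COL12,Survey} needs no model order, but it returns an impulse response and its hyper-parameters are usually regarded as mere tuning variables.

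The simulation induced (SI) kernel of Chen \cite{Chen} lies between the two routes. It is the covariance of the impulse response of a nominal model with a random multiplicative uncertainty. In the experiments of \cite{Chen} on oscillatory systems, the SI kernel with a second order nominal model did best among those tested, and closeness of the nominal model to the truth was suggested as the reason. Those systems had order at least ten. This raises a basic question about the design method: what does the tuned nominal model represent when it cannot be the true system, and what does it gain?

Poles have also been used as hyper-parameters in \cite{PCN11,DPT18,BGRS}. The construction in \cite{BGRS}, which adds rational functions tuned by likelihood to a kernel model, is close in spirit to the SI kernel. The selection of basis poles for a prescribed pole region is studied in \cite{LLMC}. The asymptotic analyses of marginal likelihood tuning in \cite{PC15,MCL18} concern finite impulse responses of fixed length. Minimax rates for exponentially decaying impulse responses are studied in \cite{Gold98} and, for stable spline estimators, in \cite{PS22}; exact constants for analytic functions in white noise are given in \cite{GLT96}. We know of no published result that identifies the tuned nominal poles with poles of a system of higher order.

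In this paper we prove such results, with matching lower bounds. The nominal model is all-pole and has order at most $\bar n$. Its order, its poles and the decay factor of the uncertainty are all tuned by marginal likelihood over a compact set, from $N$ samples.
\begin{itemize}
\item Let the system have $\bar n$ simple dominant poles and a remainder bounded by a multiple of $\rho^t$. Take any input of bounded power for which these poles can be estimated at a polynomial rate. Then the tuned poles attain the best rate for that input, up to a factor $\log N$ (Theorems \ref{thm:lower} and \ref{thm:any}).
\item Let the input be wideband and the remainder be nondegenerate, and allow any number $k\le\bar n$ of dominant poles. Then each dominant pole $p$ is found at exactly the minimax rate $N^{-(1-\log|p|/\log\rho)/2}$, and no spurious dominant pole appears. The impulse response error is minimax, constant included, and is governed by $\rho$ and not by the slowest pole (Theorems \ref{thm:sharp} and \ref{thm:lowerg}).
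\item Let the system have order at most $\bar n$ and simple nonzero poles, and let the input be persistently exciting. Then the order is found and the rate is parametric. If zero is an isolated point of the set of decay factors searched, the estimator is asymptotically efficient (Theorem \ref{thm:eff}).
\end{itemize}

The mechanism is a statistical analogue of the theorem of de Montessus de Ballore \cite{dM}, by which Pad\'e denominators of suitable fixed degree converge to the dominant poles as the numerator degree grows. Here the uncertainty plays the part of the numerator. The determinant in the marginal likelihood forces the uncertainty to decay as fast as possible, and it can decay faster than a true mode only if the nominal model contains that mode. The proofs borrow the modulus of continuity from minimax theory \cite{Donoho} and the reflection of roots from linear prediction. Our nondegeneracy condition has a role similar to that of self-similarity in the theory of empirical Bayes methods \cite{SVZ}.

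Section \ref{sec:setup} defines the estimator and the classes of systems. Sections \ref{sec:any} and \ref{sec:wide} treat systems of arbitrary order, and Section \ref{sec:finite} treats systems of order at most $\bar n$. Section \ref{sec:case} contains a case study and Section \ref{sec:conc} concludes. All proofs are collected in the Appendix.

\section{LTI System Identification with Simulation Induced Kernels}\label{sec:setup}

\subsection{Impulse Response Estimation}

The data are generated by
\begin{equation}\label{eq:sys}
y(t)=\sum_{s=0}^\infty g(s)u(t-s)+v(t),\qquad t=1,\dots,N,
\end{equation}
where $v$ is zero mean white Gaussian noise with variance $\sigma^2$. The input is deterministic, may depend on $N$, vanishes for $t\le0$, and has bounded power: $\sum_{t=1}^Nu(t)^2\le C_uN$.

We write \eqref{eq:sys} as $Y=\Phi g+V$ and set $R=\Phi^\top\Phi/N$. The matrix of the first $j$ columns of $\Phi$ is $\Phi_j$, and $R_j=\Phi_j^\top\Phi_j/N$. Impulse responses are indexed by $t\ge0$, and $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell^2$ and $\ell^1$ norms. The symbol $q$ denotes both the forward shift and a complex variable.

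\begin{Definition}
The input is \emph{persistently exciting} if $\liminf_N\lambda_{\min}(R_j)>0$ for every fixed $j$. It is \emph{wideband} if, for $m=\lceil\log^2N\rceil$ and all large $N$, the eigenvalues of $R_m$ lie in a fixed compact subset of $(0,\infty)$.
\end{Definition}

Neither property is assumed unless it is stated.

\subsection{Simulation Induced Kernel}

Let $A(q)=q^n+a_1q^{n-1}+\dots+a_n$ be a real polynomial. For a sequence $x$, extended by zero to $t<0$, put
\[
(T_Ax)(t)=x(t)+a_1x(t-1)+\dots+a_nx(t-n).
\]
For $\theta=(A,c,\lambda)$ we use the kernel
\begin{equation}\label{eq:kernel}
K_\theta=c\,T_A^{-1}WT_A^{-\top},\qquad W=\diag(W_t),\qquad
W_t=\begin{cases}1,&t<n,\\ \lambda^{2(t-n+1)},&t\ge n.\end{cases}
\end{equation}
In the notation of \cite{Chen}, this is the SI kernel with nominal model $G^0(q)=1/A(q)$ in observer canonical form, initial state covariance $Q=cI_n$, and uncertainty amplitude $b(t)=\sqrt c\,\lambda^{t+1}$. For $n=2$ it is a discrete-time counterpart of the SI kernel in the case study of \cite{Chen}. For $n=0$ it is diagonal, and for $\lambda=0$ there is no uncertainty. Its norm is given by
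\[
\|x\|_\theta^2=\sum_{t\ge0}\frac{(T_Ax)(t)^2}{cW_t},
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$.

\subsection{Empirical Bayes Method}

Fix an integer $\bar n\ge0$ and numbers $0<c_0\le c_1<\infty$ and $0\le\lambda_0<\bar\lambda<1$. Call $A$ \emph{admissible} if it is real and monic, has degree at most $\bar n$, and has all its roots in $|q|\le\bar\lambda$. The hyper-parameter set is
\[
\Gamma=\{(A,c,\lambda):\ A\text{ admissible},\ c\in[c_0,c_1],\ \lambda\in\{0\}\cup[\lambda_0,\bar\lambda]\}.
\]
The choice $\lambda_0=0$ gives the whole interval $[0,\bar\lambda]$. With $\Sigma_\theta=\Phi K_\theta\Phi^\top+\sigma^2I_N$, the estimator is
\begin{equation}\label{eq:eb}
\hat\theta=(\hat A,\hat c,\hat\lambda)\in\argmin_{\theta\in\Gamma}\ \big\{Y^\top\Sigma_\theta^{-1}Y+\log\det\Sigma_\theta\big\},\qquad
\hat g=K_{\hat\theta}\Phi^\top\Sigma_{\hat\theta}^{-1}Y.
\end{equation}
Any measurable choice of global minimizer is allowed. The order $\hat n=\deg\hat A$ is selected by \eqref{eq:eb} itself, with no added penalty.

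\begin{Remark}\label{rmk:sigma}
Knowledge of $\sigma^2$ is not essential. All results remain true if $\sigma^2$ in \eqref{eq:eb} is replaced by a data-dependent value in a fixed compact subset of $(0,\infty)$. The reason is given after \eqref{eq:crit} in the Appendix.
\end{Remark}

\subsection{Systems with Dominant Poles}

\begin{Definition}\label{def:class}
Let $0\le k\le\bar n$, $M\ge1$, and $\rho>0$ with $\lambda_0\le\rho<\bar\lambda$. The class $\G(k,\rho,M)$ consists of the real sequences
\[
g(t)=\sum_{j=1}^kr_jp_j^t+h(t)
\]
for which the set of pairs $(p_j,r_j)$ is closed under complex conjugation and
\[
\rho+\tfrac1M\le|p_j|\le\bar\lambda,\qquad |p_i-p_j|\ge\tfrac1M\ \ (i\ne j),\qquad \tfrac1M\le|r_j|\le M,\qquad |h(t)|\le M\rho^t .
\]
We call the $p_j$ the \emph{dominant poles} and $h$ the \emph{remainder}. The subclass $\Greg(k,\rho,M)$ is defined by the further condition that $f(t)=\rho^{-t}h(t)$ satisfies
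\begin{equation}\label{eq:reg}
\sum_{t\in I}\Big(\sum_{i=0}^{\bar n-k}x_if(t+i)\Big)^2\ge\Big(\frac{|I|}{M}-M\Big)\|x\|^2
\end{equation}
for every $x\in\R^{\bar n-k+1}$ and every finite interval $I$ of nonnegative integers.
\end{Definition}

The remainder need not be rational. The nondegeneracy condition \eqref{eq:reg} says that $h$ decays at exactly the rate $\rho$, and that the $\bar n-k$ spare nominal poles cannot remove it. It holds for systems with sufficiently many simple poles.

\begin{Proposition}\label{prop:simple}
Let $g(t)=\sum_{j=1}^{k'}r_jp_j^t+O(\rho_1^t)$ be real, with $k'>\bar n$, distinct $p_j$, nonzero $r_j$, and $\bar\lambda>|p_1|\ge\dots\ge|p_{k'}|>\rho_1>0$. Put $\rho=|p_{\bar n+1}|$, assume $\rho\ge\lambda_0$, and let $k$ be the number of $p_j$ with $|p_j|>\rho$. Then $g\in\Greg(k,\rho,M)$ for some $M$.
\end{Proposition}

The estimator \eqref{eq:eb} does not use $k$, $\rho$ or $M$. Our problem is to compare it with the best estimator that knows them. Whenever a class of systems is specified, the symbols $O_P$ and $o_P$ and all limits of probabilities are uniform over that class as $N\to\infty$.

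\section{Dominant Poles for Arbitrary Inputs}\label{sec:any}

\subsection{The Best Possible Accuracy}

For a sequence $x$ write $X(q)=\sum_{t\ge0}x(t)q^{-t}$. For $|p|>\rho$ define
\begin{equation}\label{eq:omega}
\Omega_N(p)=\sup\big\{|X(p)|:\ x\text{ real},\ |x(t)|\le\rho^t\text{ for all }t,\ \|\Phi x\|\le\sigma\big\}.
\end{equation}
This is the largest value at $p$ of a remainder that the experiment cannot distinguish from noise. It limits the accuracy of every pole estimator.

\begin{Theorem}\label{thm:lower}
There is a constant $C$, independent of $N$ and of the input, with the following property. Let $g_0\in\G(k,\rho,M)$ and let $p$ be one of its dominant poles. Then some $g_1\in\G(k,\rho,2M)$ has the same dominant poles, except that $p$ and its conjugate are replaced by $p'$ and its conjugate, where
\[
|p-p'|\ge\Omega_N(p)/C,\qquad \Omega_N(p')\le C\,\Omega_N(p),
\]
and the laws of $Y$ under $g_0$ and $g_1$ are within $1/2$ in total variation. Hence every estimator of this pole has error at least $\Omega_N(p)/(2C)$ with probability at least $1/4$ under $g_0$ or under $g_1$. If $g_0\in\Greg(k,\rho,M)$, one can take $g_1\in\Greg(k,\rho,2M)$.
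\end{Theorem}

The quantity $\Omega_N$ is polynomially small even when only a narrow band is excited.

\begin{Proposition}\label{prop:omega}
The following hold for large $N$, uniformly over $\rho+1/M\le|p|\le\bar\lambda$.
\begin{itemize}
\item[(a)] If the input is wideband, then $\Omega_N(p)$ is within constant factors of $N^{-(1-\gamma(p))/2}$, where $\gamma(p)=\log|p|/\log\rho\in(0,1)$.
\item[(b)] Suppose that $|R(i,j)-r_u(i-j)|\le N^{-\kappa}$ for some $\kappa>0$ and all $0\le i,j<m$. Here $r_u$ is a fixed covariance sequence whose spectral measure is at least a positive multiple of Lebesgue measure on some arc. Then $\Omega_N(p)\le N^{-\alpha}$ for some $\alpha>0$.
\end{itemize}
\end{Proposition}

\subsection{Accuracy of the Tuned Nominal Model}

\begin{Theorem}\label{thm:any}
Let $k\ge1$ and $\alpha>0$. Over the systems $g\in\G(k,\rho,M)$ whose dominant poles satisfy $\Omega_N(p_j)\le N^{-\alpha}$, the estimator \eqref{eq:eb} satisfies
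\[
\hat\lambda\le\rho+O_P(1/\log N),\qquad |\hat A(p_j)|=O_P\big(\Omega_N(p_j)\log N\big),\quad j=1,\dots,k.
\]
In particular, the distance from each $p_j$ to the nearest root of $\hat A$ tends to zero in probability. If $k=\bar n$, then $\hat n=\bar n$ with probability tending to one, and the roots of $\hat A$ can be numbered so that
\[
|\hat p_j-p_j|=O_P\big(\Omega_N(p_j)\log N\big).
\]
\end{Theorem}

For $k=\bar n$, Theorems \ref{thm:lower} and \ref{thm:any} show that the marginal likelihood attains the minimax rate of the given experiment up to a factor $\log N$, whenever that rate is polynomial. The input need not be stationary, and nothing is required of the remainder beyond its bound.

\section{Exact Rates for Wideband Inputs}\label{sec:wide}

For wideband inputs and nondegenerate remainders we can remove the logarithmic factor and locate the spare nominal poles. Define
\[
\nu=\Big\lfloor\frac{\log(N/\sigma^2)}{2\log(1/\rho)}\Big\rfloor ,
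\]
the lag at which $\rho^t$ reaches the noise level $\sigma/\sqrt N$.

\begin{Theorem}\label{thm:sharp}
Let the input be wideband. Over $g\in\Greg(k,\rho,M)$, with any $0\le k\le\bar n$, the estimator \eqref{eq:eb} has the following properties.
\begin{itemize}
\item[(a)] $\hat\lambda=\rho+O_P(1/\log N)$.
\item[(b)] With probability tending to one, $\hat A$ has simple roots $\hat p_1,\dots,\hat p_k$ with
\[
|\hat p_j-p_j|=O_P\big(N^{-(1-\gamma(p_j))/2}\big).
\]
All its other roots have modulus at most $\rho+O_P(1/\log N)$.
\item[(c)] With the vector $(\Phi_\nu^\top\Phi_\nu)^{-1}\Phi_\nu^\top V$ extended by zeros,
\[
\big\|\hat g-g-(\Phi_\nu^\top\Phi_\nu)^{-1}\Phi_\nu^\top V\big\|=O_P(N^{-1/2}).
\]
Consequently
\begin{equation}\label{eq:risk}
\|\hat g-g\|^2=\frac{\sigma^2}{N}\Big(\tr R_\nu^{-1}+O_P\big(\sqrt{\log N}\big)\Big),
\end{equation}
where $\tr R_\nu^{-1}$ is of exact order $\log N$.
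\end{itemize}
\end{Theorem}

By Theorem \ref{thm:lower} and Proposition \ref{prop:omega}(a), the rate in (b) cannot be improved. The next result says the same of the constant in \eqref{eq:risk}.

\begin{Theorem}\label{thm:lowerg}
Let the input be wideband and let $\Greg(k,\rho,M)$ be nonempty. For every sequence of estimators $\tilde g$ and every $\delta>0$,
\[
\sup_{g\in\Greg(k,\rho,2M)}\mathbb P\Big(\|\tilde g-g\|^2\ge(1-\delta)\frac{\sigma^2}{N}\tr R_\nu^{-1}\Big)\longrightarrow1 .
\]
\end{Theorem}

\begin{Remark}
Parts (a) and (b) give a rule for reading the tuned kernel. With probability tending to one, the roots of $\hat A$ outside the circle of radius $\hat\lambda+(\log N)^{-1/2}$ are exactly $\hat p_1,\dots,\hat p_k$. The tuned decay factor thus indicates which nominal poles can be trusted.
\end{Remark}

\begin{Remark}
Suppose that $R_m$ approaches, in spectral norm, the Toeplitz matrix of an input spectrum $\phi_u$ that is bounded above and away from zero. Szeg\H{o}'s eigenvalue distribution theorem \cite{GS} then turns \eqref{eq:risk} into
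\begin{equation}\label{eq:szego}
\frac{N}{\log N}\,\|\hat g-g\|^2\longrightarrow\frac{\sigma^2}{2\log(1/\rho)}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{\phi_u(\omega)}\quad\text{in probability}.
\end{equation}
For the systems of Proposition \ref{prop:simple}, $\rho=|p_{\bar n+1}|$. The dominant poles do not enter the limit.
\end{Remark}

\section{Efficiency When the Nominal Order Suffices}\label{sec:finite}

If the nominal model can represent the system, the marginal likelihood switches the uncertainty off. For $\vartheta=(a_1,\dots,a_k,b_0,\dots,b_{k-1})$, let $x(\vartheta)=T_A^{-1}(b_0,\dots,b_{k-1},0,0,\dots)$ be the impulse response of the output error model of order $k$.

\begin{Theorem}\label{thm:eff}
Let the input be persistently exciting. Let $g(t)=\sum_{j=1}^kr_jp_j^t$ be a fixed real sequence with $1\le k\le\bar n$, nonzero $r_j$, and distinct $p_j$ satisfying $0<|p_j|<\bar\lambda$.
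\begin{itemize}
\item[(a)] $\mathbb P(\hat n=k)\to1$. Moreover $\hat\lambda$, $\|\hat g-g\|$ and, after numbering the roots of $\hat A$, $|\hat p_j-p_j|$ are all $O_P(N^{-1/2})$.
\item[(b)] Suppose that $\lambda_0>0$. Write $g=x(\vartheta_*)$ and let $\Psi$ be the Jacobian of $x(\cdot)$ at $\vartheta_*$. Then $\mathbb P(\hat\lambda=0)\to1$ and
\[
\big\|\hat g-g-\Psi(\Psi^\top\Phi^\top\Phi\Psi)^{-1}\Psi^\top\Phi^\top V\big\|=o_P(N^{-1/2}).
\]
\end{itemize}
\end{Theorem}

The leading error term in (b) is Gaussian with covariance $\sigma^2\Psi(\Psi^\top\Phi^\top\Phi\Psi)^{-1}\Psi^\top$. This is the Cram\'er--Rao bound for the model of known order $k$. So for $\lambda_0>0$ a single estimator matches ML/PEM with the true order and also has the properties of Sections \ref{sec:any} and \ref{sec:wide}.

\section{A Case Study: Undermodeling, Damped Oscillation and Diffusion}\label{sec:case}

We evaluate the results for three systems. The input is white with unit variance, in the sense that $\|R_m-I\|\to0$. In each case $\bar\lambda$ exceeds the modulus of the slowest pole and $\lambda_0\le\rho$.

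\subsection{Two Time Constants}

Let $g(t)=p^t+\rho^t$ with $0<\rho<p<1$, and fit one pole. The limiting ML/PEM pole $a$ gives the best $\ell^2$ approximation of $g$ by a multiple of $a^t$, so it maximizes
\[
\frac{\sqrt{1-a^2}}{1-ap}+\frac{\sqrt{1-a^2}}{1-a\rho}.
\]
At $a=p$ the first term has zero derivative and the second has negative derivative. The first order ML/PEM estimate is therefore inconsistent for $p$. By Theorem \ref{thm:sharp}, the first order nominal model converges to $p$ at the rate $N^{-(1-\log p/\log\rho)/2}$, and $\hat\lambda$ converges to the neglected pole $\rho$.

\subsection{Damped Oscillation}

Consider a system with simple poles, among them the pair $0.98e^{\pm i\omega}$, $0<\omega<\pi$, and suppose that the largest of the remaining poles has modulus $0.6$. For $\bar n=0$ or $1$ we have $\rho=0.98$, and the limit in \eqref{eq:szego} is about $24.7\sigma^2$. For $\bar n=2$ we have $\rho=0.6$, and the limit is about $0.98\sigma^2$. The second order nominal model reduces the asymptotic squared error by a factor of about $25$, whatever the order of the system. It also finds the resonance at the rate $N^{-0.48}$. This gives a precise asymptotic form to the explanation suggested in \cite{Chen}.

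\subsection{Diffusion}

Let $g(t)=\sum_{j\ge1}r_je^{-\kappa j^2t}$, with $\kappa>0$ and nonzero absolutely summable $r_j$, as for a sampled heat equation. Here $\rho=e^{-\kappa(\bar n+1)^2}$. For $j\le\bar n$, the $j$th pole is found at the rate $N^{-(1-j^2/(\bar n+1)^2)/2}$. The limit in \eqref{eq:szego} is $\sigma^2/(2\kappa(\bar n+1)^2)$, which is $(\bar n+1)^2$ times smaller than for the diagonal kernel.

\section{Conclusion}\label{sec:conc}

For the SI kernel \eqref{eq:kernel} and under the stated conditions, the tuned nominal model has a definite meaning. The main points for the user are the following.
\begin{itemize}
\item When the system has more poles than the nominal model, the marginal likelihood assigns the dominant poles to the nominal model and the rest to the uncertainty. For wideband inputs and nondegenerate remainders, the poles and the impulse response are then both estimated with minimax accuracy.
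\item When the nominal order suffices, the marginal likelihood finds the order and removes the uncertainty. With $\lambda_0>0$, nothing is lost asymptotically relative to ML/PEM.
\end{itemize}
The guarantees are asymptotic and concern a global minimizer of \eqref{eq:eb}. We have not treated its computation, nominal models with tuned zeros, continuous-time kernels, or a bound $\bar n$ that grows with $N$.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection*{Notation and Two Lemmas}

Put
\[
\varepsilon=\frac{\sigma}{\sqrt N},\qquad L=\log\frac1\varepsilon,\qquad \mu=\frac{1+\bar\lambda}2,\qquad \tau(\lambda)=\frac{L}{\log(1/\lambda)},\qquad \tau(0)=0 .
\]
Thus $\lambda^{\tau(\lambda)}=\varepsilon$ for $\lambda>0$. We write $\tau_*=\tau(\rho)$ and $\hat\tau=\tau(\hat\lambda)$, so that $\nu=\lfloor\tau_*\rfloor$. We also write $A_*(q)=\prod_{j\le k}(q-p_j)$, and $\delta_t$ for the unit impulse at lag $t$.

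The letter $C$ denotes constants that do not depend on $N$, on $\theta\in\Gamma$, or on the member of the class, and $a\asymp b$ means $b/C\le a\le Cb$. Except in the proof of Theorem \ref{thm:lower}, $N$ is large.

Let $\|x\|_R=\|\Phi x\|/\sqrt N$. Since the input has bounded power and starts from rest, for all causal $x,f\in\ell^1$ we have
\begin{equation}\label{eq:young}
\|x\|_R\le C\|x\|_1,\qquad \|f*x\|_R\le\|f\|_1\|x\|_R .
\end{equation}
For admissible $A$, the impulse response of $T_A^{-1}$ is dominated termwise by the Taylor coefficients of $(1-\bar\lambda z)^{-n}$. Hence $T_A$ and $T_A^{-1}$ are uniformly bounded with respect to each of $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_R$. Solving the recursion from a lag $t_0$ onward also gives the following. If $|(T_Ax)(t)|\le H\bar\lambda^{t-t_0}$ for all $t\ge t_0$, then
\begin{equation}\label{eq:stable}
|x(t)|\le C\mu^{t-t_0}\Big(H+\max_{s<t_0}|x(s)|\Big),\qquad t\ge t_0 .
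\end{equation}
These facts hold equally for a product of two admissible polynomials. In particular $|x(t)|\le C\mu^t\|x\|_\theta$.

Let $\xi=\Phi^\top V/(\sigma\sqrt N)$, a zero mean Gaussian sequence with covariance $R$. Define
\[
D(\theta,x)=\varepsilon^{-2}\|x-g\|_R^2+\|x\|_\theta^2,\qquad J(\theta)=\log\det(I+\sigma^{-2}\Phi K_\theta\Phi^\top).
\]
We have $Y^\top\Sigma_\theta^{-1}Y=\min_x\{\sigma^{-2}\|Y-\Phi x\|^2+\|x\|_\theta^2\}$, with the minimum attained at the regularized estimate. Dropping terms that do not depend on $(\theta,x)$, we see that $(\hat\theta,\hat g)$ minimizes
\begin{equation}\label{eq:crit}
\Lc(\theta,x)=D(\theta,x)-2\varepsilon^{-1}\xi^\top(x-g)+J(\theta).
\end{equation}
We write $\hat D=D(\hat\theta,\hat g)$.

If $\omega\sigma^2$ is used in \eqref{eq:eb} in place of $\sigma^2$, then in \eqref{eq:crit} $c$ becomes $c/\omega$ and $J$ is multiplied by $\omega$. The comparisons below hold for each realization of the noise, and uniformly for $\omega\asymp1$. This proves Remark \ref{rmk:sigma}.

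\begin{Lemma}\label{lem:noise}
Suppose $|g(t)|\le C\mu^t$. Simultaneously for all $\theta$ and all $x$ with $\|x\|_\theta<\infty$,
\[
2\varepsilon^{-1}|\xi^\top(x-g)|\le\tfrac12D(\theta,x)+O_P(L).
\]
If $g\in\G(k,\rho,M)$ and $\theta_*=(A_*,c_0,\rho)$, then
\begin{equation}\label{eq:basic}
\tfrac12\hat D+J(\hat\theta)\le J(\theta_*)+O_P(L).
\end{equation}
\end{Lemma}

\begin{proof}
Split $x-g=x'+x''$ at the lag $t_1=\lceil\tau(\mu)\rceil$, with $x'$ supported on $t<t_1$. Then $|x''(t)|\le C\varepsilon(1+\sqrt D)\mu^{t-t_1}$. By \eqref{eq:young} this gives $\|x'\|_R\le C\varepsilon(1+\sqrt D)$. If $\Pi$ is the orthogonal projection onto the range of $\Phi_{t_1}$, then
\[
\varepsilon^{-1}|\xi^\top(x-g)|\le C(1+\sqrt D)\Big(\sigma^{-1}\|\Pi V\|+\sum_{t\ge t_1}\mu^{t-t_1}|\xi_t|\Big).
\]
The last factor does not depend on $(\theta,x)$ and has expectation $O(\sqrt L)$. The first claim follows.

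For the second, note that $e=T_{A_*}g$ satisfies $|e(t)|\le C\rho^t$. Take $x_*=T_{A_*}^{-1}(e\one_{t<\nu})$. Then $\|x_*\|_{\theta_*}^2\le C\nu$ and $\|x_*-g\|_1\le C\rho^\nu\le C\varepsilon$, so $D(\theta_*,x_*)\le CL$. Apply the first claim to both sides of $\Lc(\hat\theta,\hat g)\le\Lc(\theta_*,x_*)$.
\end{proof}

For $\lambda>0$ let $S_\lambda=\varepsilon^{-2}\diag(\lambda^t)\,R\,\diag(\lambda^t)$, which has only finitely many nonzero entries. Put $J_0(\lambda)=\log\det(I+S_\lambda)$, and define the effective dimension $d=\tr\big(S_\rho(I+S_\rho)^{-1}\big)$.

\begin{Lemma}\label{lem:det}
Let $s_0\ge s_1\ge\cdots$ be the eigenvalues of $\sigma^{-2}\Phi K_\theta\Phi^\top$, followed by zeros.
\begin{itemize}
\item[(a)] $\lambda_{\min}(R_{j+1})\,W_j/(C\varepsilon^2)\le s_j\le CW_j/\varepsilon^2$.
\item[(b)] $0\le J(\theta)\le CL^2$, and $J(\theta)=J_0(\lambda)+O(L)$ if $\lambda\ge\rho$.
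\item[(c)] $J_0(\lambda)-J_0(\rho)\ge d(d-1)\log(\lambda/\rho)$ if $\lambda\ge\rho$.
\item[(d)] $\Omega_N(p)\ge C^{-d}$ if $\rho<|p|\le\bar\lambda$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Causal convolutions commute, so $\Phi T_A^{-1}=T_{A,N}^{-1}\Phi$, where $T_{A,N}$ is the leading $N\times N$ block of $T_A$. Hence $s_j$ is within constant factors of the corresponding eigenvalue of $\varepsilon^{-2}W^{1/2}RW^{1/2}$. By the minimax principle, that eigenvalue is at least the smallest eigenvalue of the block indexed by $0,\dots,j$. It is at most the trace of the block indexed by $t\ge j$. Finally, $R(t,t)\le C$ and $\sum_{t\ge j}W_t\le CW_j$.

(b) By (a), $s_j\le C\varepsilon^{-2}\bar\lambda^{2j}$. This gives $J\le CL^2$ and $\sum_j\min(1,s_j)\le CL$. For $\lambda\ge\rho$ we have $W_t\asymp\lambda^{2t}$, so the $s_j$ are within constant factors of the eigenvalues of $S_\lambda$. Such factors change $\sum_j\log(1+s_j)$ by at most $C\sum_j\min(1,s_j)$.

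(c) Let $P=S_\lambda(I+S_\lambda)^{-1}$. The derivative of $J_0$ with respect to $\log\lambda$ is $2\sum_tt\,P_{tt}$. The nonzero eigenvalues of $S_\lambda$ are those of $\sigma^{-2}\Phi\diag(\lambda^{2t})\Phi^\top$, so they increase with $\lambda$. Thus $\sum_tP_{tt}\ge d$ for $\lambda\ge\rho$. Since $0\le P_{tt}\le1$, it follows that $2\sum_tt\,P_{tt}\ge d(d-1)$. Now integrate.

(d) Let $j\le2d$ be the number of eigenvalues of $S_\rho$ that exceed $1$. By the minimax principle there is a real $x\ne0$, supported on $\{0,\dots,j\}$, with
\[
\sigma^{-2}\|\Phi x\|^2\le\sum_t\rho^{-2t}x(t)^2\le\rho^{-2j}\|x\|_1^2 .
\]
Regard $X$ as a polynomial in $z=1/q$ and scale $x$ so that $X=X_1X_2$, where
\[
X_1=\prod(1-\beta z)\ \text{ with all }|\beta|\le\mu,\qquad X_2=\prod(z-\beta')\ \text{ with all }|\beta'|<1/\mu .
\]
Both factors are real, and $\|x\|_1\le C^j$. The coefficient sequence $x_2$ of $X_2$ satisfies $|x_2(t)|\le C^j\rho^t$. By \eqref{eq:young} applied to the filter $1/X_1$, it also satisfies $\|\Phi x_2\|\le(1-\mu)^{-j}\|\Phi x\|\le C^j\sigma$. At $q=p$, each factor of $X_2$ has modulus at least $1/\bar\lambda-1/\mu>0$. Inserting $C^{-j}x_2$ in \eqref{eq:omega} proves (d).
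\end{proof}

\subsection*{Proof of Proposition \ref{prop:simple}}

Only \eqref{eq:reg} needs checking. The sequence $f$ is the sum of $\sum_{|p_j|=\rho}r_j(p_j/\rho)^t$ and an exponentially decaying sequence. Put $P(q)=\sum_ix_iq^i$. Cross terms are bounded geometric sums, so the left side of \eqref{eq:reg} equals
\[
|I|\sum_{|p_j|=\rho}|r_jP(p_j/\rho)|^2+O(\|x\|^2).
\]
At least $\bar n-k+1$ distinct poles have modulus $\rho$, and $\deg P\le\bar n-k$. The displayed sum is therefore a positive definite form in $x$, and \eqref{eq:reg} holds for large $M$.

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $r$ be the coefficient of $p^t$ in $g_0$. Choose $x$ feasible in \eqref{eq:omega} with $|X(p)|\ge\Omega_N(p)/2>0$. Both $X$ and $X'$ are bounded by $C$ on $|q|\ge\rho+1/(2M)$. For a small constant $\alpha_0$ put
\[
\delta=\alpha_0|X(p)|,\qquad p'=(1-\delta)p,\qquad \psi(t)=\frac{p^{t+1}-p'^{\,t+1}}{p-p'}\quad(t\in\mathbb Z),
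\]
and define
\[
\varphi(t)=-\frac{\delta r}{X(p)}\sum_{s=0}^tx(s)\psi(t-s).
\]
The prefactor has modulus at most $\alpha_0M$. For $t\ge0$ we have $|\psi(t)|\le(t+1)\bar\lambda^t$, so \eqref{eq:young} gives $\|\Phi\varphi\|\le C\alpha_0\sigma$.

For $i\ge1$ we have $|\psi(-i)|\le i|p'|^{-i}$. Extending the sum to all $s\ge0$ therefore changes it by at most $C\rho^t$, and we obtain
\[
\varphi(t)=-rp^t+r'p'^{\,t}+O(\alpha_0\rho^t),\qquad r'=r(1-\delta)\frac{X(p')}{X(p)}=r\,(1+O(\alpha_0)).
\]
The last equality uses $|X(p')-X(p)|\le C\delta=C\alpha_0|X(p)|$.

Let $g_1=g_0+\varphi$ if $p$ is real, and $g_1=g_0+2\operatorname{Re}\varphi$ otherwise. For small $\alpha_0$, $g_1\in\G(k,\rho,2M)$. If $g_0$ satisfies \eqref{eq:reg}, then so does $g_1$ with $2M$ in place of $M$. Indeed, $f$ changes by $O(\alpha_0)$, and $(a+b)^2\ge\frac23a^2-2b^2$.

By construction $|p-p'|\asymp\Omega_N(p)$. The bound on $X'$ holds for every feasible $x$, so $\Omega_N(p')\le\Omega_N(p)+C|p-p'|\le C\Omega_N(p)$. The Kullback--Leibler divergence between the two laws is $\|\Phi(g_1-g_0)\|^2/(2\sigma^2)\le C\alpha_0^2$. By Pinsker's inequality the total variation distance is at most $1/2$ for small $\alpha_0$. Every test between $g_0$ and $g_1$ then has error probabilities that sum to at least $1/2$, which gives the statement about estimators.

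\subsection*{Proof of Proposition \ref{prop:omega}}

(a) For a wideband input, \eqref{eq:young} gives
\begin{equation}\label{eq:equiv}
\|x\|\le C\big(\|x\|_R+\|x\one_{t\ge m}\|_1\big).
\end{equation}
Note that $\mu^m$ is smaller than every power of $1/N$. A feasible $x$ in \eqref{eq:omega} thus has $\|x\|\le C\varepsilon$, and
\[
|X(p)|\le C\varepsilon\sum_{t<\nu}|p|^{-t}+\sum_{t\ge\nu}(\rho/|p|)^t\le C\varepsilon|p|^{-\nu}.
\]
The choice $x=\varepsilon\delta_\nu/C$ gives the reverse bound. Finally $\varepsilon|p|^{-\nu}\asymp\varepsilon^{1-\gamma(p)}$.

(b) For feasible $x$ we have $\sum_{i,j}r_u(i-j)x(i)x(j)\le\varepsilon^2+CN^{-\kappa}+C\rho^m$. So the integral of $|X|^2$ over a fixed proper closed arc is at most a negative power of $N$. As $X'$ is bounded on the unit circle, $|X|\le N^{-\kappa'}$ on that arc for some $\kappa'>0$. Also $|X|\le C$ on the domain $\{|q|>\rho+1/(2M)\}\cup\{\infty\}$. Remove the arc from this domain, and let $\omega(p)$ be the harmonic measure of the arc at $p$. The two-constants theorem \cite[Section 4.3]{Ransford} gives $|X(p)|\le CN^{-\kappa'\omega(p)}$. The function $\omega$ is bounded away from zero on the compact set $\rho+1/M\le|p|\le\bar\lambda$.

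\subsection*{Proof of Theorem \ref{thm:any}}

By Lemma \ref{lem:det}(d), the hypothesis on $\Omega_N$ implies $d\ge L/C$. By \eqref{eq:basic} and Lemma \ref{lem:det}(b), $\hat D=O_P(L^2)$. Put $\lambda_+=\max(\hat\lambda,\rho)$. The same two facts give $J_0(\lambda_+)-J_0(\rho)=O_P(L)$. Lemma \ref{lem:det}(c) then yields
\begin{equation}\label{eq:lamplus}
\log(\lambda_+/\rho)=O_P(1/L).
\end{equation}
This is the first claim. We may now assume $\lambda_+\le\rho+1/(2M)$.

Consider the sequence
\[
x=T_{A_*}T_{\hat A}(g-\hat g)=T_{\hat A}(T_{A_*}g)-T_{A_*}(T_{\hat A}\hat g).
\]
We have $|(T_{A_*}g)(t)|\le C\rho^t$ and $|(T_{\hat A}\hat g)(t)|\le C\hat D^{1/2}\lambda_+^t$. Hence
\[
|x(t)|\le O_P(L)\,\lambda_+^t,\qquad \|\Phi x\|\le C\sigma\hat D^{1/2}=O_P(L)\,\sigma .
\]
The transforms of both terms of $x$ converge absolutely at $p_j$. The transform of the second has the factor $A_*$, so it vanishes there. The transform of $T_{A_*}g$ takes the value $r_jp_j^{1-k}A_*'(p_j)$ at $p_j$. Therefore
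\[
|X(p_j)|=\big|r_jp_j^{1-k-\hat n}A_*'(p_j)\hat A(p_j)\big|\asymp|\hat A(p_j)| .
\]

Let $t_2=\lceil C_2L\rceil$, with $C_2$ so large that $(\lambda_+/|p_j|)^{t_2}\le\varepsilon$. Then $\sum_{t\ge t_2}|x(t)||p_j|^{-t}=O_P(L)\,\varepsilon$, which also bounds $\|x\one_{t\ge t_2}\|_1$. For $t<t_2$, \eqref{eq:lamplus} gives $\lambda_+^t\le O_P(1)\rho^t$. So $x\one_{t<t_2}$, divided by a factor $O_P(L)$, is feasible in \eqref{eq:omega}. It follows that
\[
|\hat A(p_j)|\le O_P(L)\big(\Omega_N(p_j)+\varepsilon\big).
\]
The choice $x=\varepsilon\delta_0/C$ in \eqref{eq:omega} shows that $\varepsilon\le C\Omega_N(p_j)$, and the second claim follows.

Since $\hat A$ is monic and $\hat A(p_j)\to0$, it has a root within $|\hat A(p_j)|^{1/\bar n}$ of $p_j$ with probability tending to one. If $k=\bar n$, these roots are all the roots of $\hat A$. They are separated, so $|\hat A(p_j)|\asymp|\hat p_j-p_j|$.

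\subsection*{Proof of Theorem \ref{thm:sharp}}

For admissible $A$ of degree $n$ write $T_Ag=\Delta_A+e_A$, where
\[
\Delta_A(t)=\one_{t\ge n}\sum_{j=1}^kr_jA(p_j)p_j^{t-n}.
\]
Then $e_A(t)=(A(q)h)(t-n)$ for $t\ge n$. For all $t$, and for admissible $A'$ of the same degree,
\begin{equation}\label{eq:eA}
|e_A(t)|\le C\rho^t,\qquad |e_A(t)-e_{A'}(t)|\le C\|A-A'\|\rho^t,
\end{equation}
where $\|A-A'\|$ is the norm of the coefficient vector. Define $\zeta(A)\in\mathbb C^k$ by $\zeta_j(A)=\varepsilon^{-1}A(p_j)p_j^\nu$. The Vandermonde matrix of the $p_j$ has a bounded inverse, so
\begin{equation}\label{eq:vander}
|\Delta_A(t)|\le C\varepsilon\|\zeta(A)\|\sum_j|p_j|^{t-\nu},\qquad
\|\zeta(A)\|\le\frac C\varepsilon\sum_{t=\nu+\bar n}^{\nu+\bar n+k-1}|\Delta_A(t)| .
\end{equation}

Let $\Gamma_H$ be the set of $\theta\in\Gamma$ with $|\tau(\lambda)-\tau_*|\le H$. In statements about $\Gamma_H$, constants may depend on $H$. On $\Gamma_H$ we have $|\log(\lambda/\rho)|\le C/L$, and so
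\begin{equation}\label{eq:W}
W_t\asymp\rho^{2t}\quad(t\le2\nu),\qquad W_t^{1/2}\le C\varepsilon\bar\lambda^{t-\nu}\quad(t\ge\nu).
\end{equation}
We need three lemmas. The first two expand the criterion up to bounded errors.

\begin{Lemma}\label{lem:detwide}
For all $\theta\in\Gamma$, $J(\theta)=L\tau(\lambda)+O(L)$. If $\theta,\theta'\in\Gamma_H$ have the same $n$, $c$ and $\lambda$, then $|J(\theta)-J(\theta')|\le C$.
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:det}(a), $s_j\asymp W_j/\varepsilon^2$ for $j<m$. The indices $j<n$ contribute $O(L)$ to $J$. An index with $1\le i=j-n+1\le\tau(\lambda)$ contributes $2(L-i\log(1/\lambda))+O(1)$. The remaining indices contribute $O(1)$ in total. Summing gives the first claim.

For the second, let $Q$ be the Gram matrix of the sequences $T_A^{-1}\delta_t$ with respect to $\|\cdot\|_R$. Let $F=\diag(F_t)$ with $F_t=\sqrt{cW_t}/\varepsilon$. Then $J=\log\det(I+FQF)$. By \eqref{eq:W},
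\[
\sum_{t<\nu}F_t^{-2}\le C,\qquad \sum_{t\ge\nu}F_t^2\le C .
\]
On the span of $\{T_A^{-1}\delta_t:t<\nu\}$ we have $\|x\|_R\asymp\|T_Ax\|_R\asymp\|T_Ax\|\asymp\|x\|$. In particular, the leading $\nu\times\nu$ block $Q_\nu$ has eigenvalues $\asymp1$. The leading block of $I+FQF$ therefore has log determinant $\sum_{t<\nu}\log F_t^2+\log\det Q_\nu+O(1)$. Its Schur complement lies between $I$ and the trailing block, so its log determinant lies in $[0,\sum_{t\ge\nu}F_t^2Q_{tt}]\subset[0,C]$.

It remains to evaluate $\det Q_\nu$. For $t<\nu-n$, replace $T_A^{-1}\delta_t$ by
\[
\delta_t=T_A^{-1}(\delta_t+a_1\delta_{t+1}+\dots+a_n\delta_{t+n}).
\]
This change of basis is unit triangular, so it preserves the Gram determinant. A linear combination of the last $n$ basis vectors is supported on $t\ge\nu-n$. Its distance from the span of the other basis vectors, in $\|\cdot\|$ and hence in $\|\cdot\|_R$, is therefore comparable to the norm of its coefficients. Thus $\det Q_\nu\asymp\det R_{\nu-n}$, which does not depend on the coefficients of $A$.
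\end{proof}

Let $\eta$ be the vector $R_\nu^{-1}(\xi_0,\dots,\xi_{\nu-1})^\top$ extended by zeros, so that $\varepsilon\eta=(\Phi_\nu^\top\Phi_\nu)^{-1}\Phi_\nu^\top V$. Let $\xi^\perp=\xi-R\eta$, which vanishes for $t<\nu$. Each $\eta_t$ has bounded variance. So does each $\xi_t^\perp$, because it is the residual of the regression of $\xi_t$ on $\xi_0,\dots,\xi_{\nu-1}$. Hence
\[
Z=1+\sum_{t<\nu}\rho^{\nu-t}|\eta_t|+\sum_{t\ge\nu}\mu^{t-\nu}|\xi^\perp_t|=O_P(1).
\]
For $\theta\in\Gamma_H$ and $\|x\|_\theta<\infty$ define
\[
z=\frac{x-g}\varepsilon-\eta,\qquad w=T_Ax-e_A\one_{t<\nu},
\]
\[
U(\theta)=\sum_{t<\nu}\frac{e_A(t)^2}{cW_t},\qquad E=\Big(\|z\|_R^2+\sum_t\frac{w(t)^2}{cW_t}\Big)^{1/2}.
\]

\begin{Lemma}\label{lem:expand}
For $\theta\in\Gamma_H$ we have $\|z\|+\|\zeta(A)\|\le C(1+E)$ and
\[
\big|\Lc(\theta,x)-J(\theta)-U(\theta)+\|\eta\|_R^2-E^2\big|\le CZ(1+E).
\]
If $A_*$ divides $A$, then some $x$ has $E\le CZ$.
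\end{Lemma}

\begin{proof}
By \eqref{eq:eA} and \eqref{eq:W}, $U\le CL$, so $\|x\|_\theta\le C\sqrt L+E$. Hence
\[
\|z\one_{t\ge m}\|_1\le C\varepsilon^{-1}\mu^m(\sqrt L+E)\le1+E,
\]
and \eqref{eq:equiv} gives $\|z\|\le C(1+E)$. By the definitions,
\begin{equation}\label{eq:w}
w=\Delta_A+e_A\one_{t\ge\nu}+\varepsilon T_A\eta+\varepsilon T_Az .
\end{equation}
For $t\ge\nu+\bar n$ we have $(T_A\eta)(t)=0$, and \eqref{eq:eA} and \eqref{eq:W} give
\begin{equation}\label{eq:tail}
|w(t)|+|e_A(t)|\le C\varepsilon(1+E)\bar\lambda^{t-\nu}.
\end{equation}
Solving \eqref{eq:w} for $\Delta_A$ and using \eqref{eq:vander}, we get $\|\zeta(A)\|\le C(1+E)$.

Since $\xi^\top\eta=\|\eta\|_R^2$, expanding the squares in \eqref{eq:crit} gives
\[
\Lc(\theta,x)=J+U-\|\eta\|_R^2+E^2+2\sum_{t<\nu}\frac{e_A(t)w(t)}{cW_t}-2\,z^\top\xi^\perp .
\]
We bound the last two terms. For $t<\nu$ we have $|e_A(t)|/(cW_t)\le C\rho^{-t}$. By \eqref{eq:w}, \eqref{eq:vander} and $\varepsilon\asymp\rho^\nu$, the sum has modulus at most
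\[
C\sum_{t<\nu}\Big(\|\zeta(A)\|\sum_j(\rho/|p_j|)^{\nu-t}+\rho^{\nu-t}|(T_A\eta)(t)|+\rho^{\nu-t}\|z\|\Big)\le C(Z+E).
\]
For $t\ge\nu+\bar n$, relations \eqref{eq:w}, \eqref{eq:tail} and \eqref{eq:vander} give $|(T_Az)(t)|\le C(1+E)\bar\lambda^{t-\nu}$. By \eqref{eq:stable} and the bound on $\|z\|$, we have $|z(t)|\le C(1+E)\mu^{t-\nu}$ for all $t\ge\nu$. Thus $|z^\top\xi^\perp|\le CZ(1+E)$.

Finally, let $A_*$ divide $A$, so that $\Delta_A=0$. Choose $x$ so that $\varepsilon T_Az=-e_A\one_{t\ge\nu}$. Then $\|z\|_R\le C\|z\|_1\le C$ and $w=\varepsilon T_A\eta$. Hence
\[
\sum_t\frac{w(t)^2}{cW_t}\le C\sum_{t<\nu+n}\rho^{2(\nu-t)}(T_A\eta)(t)^2\le CZ^2. \qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:excite}
Let $A$ be admissible and divisible by $A_*$. For every finite interval $I$ of integers $t\ge\bar n$,
\[
\sum_{t\in I}\rho^{-2t}e_A(t)^2\ge|I|/C-C .
\]
\end{Lemma}

\begin{proof}
Write $A=A_*B$, and put $\tilde f=B(\rho q)f$ and $I'=I-n$. The sequence $\tilde f$ is bounded. As $B$ is monic of degree at most $\bar n-k$, \eqref{eq:reg} gives $\|\tilde f\one_{I'}\|^2\ge|I|/C-C$. On the unit circle $|A_*(\rho q)|\ge M^{-k}$. By Parseval's identity on $\ell^2(\mathbb Z)$, the same kind of lower bound holds for $\|A_*(\rho q)(\tilde f\one_{I'})\|^2$. This sequence differs from $\one_{I'}\,A_*(\rho q)\tilde f$ at no more than $2k$ points, by bounded amounts. It remains to note that $e_A(t)=\rho^{t-n}(A_*(\rho q)\tilde f)(t-n)$ for $t\ge n$.
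\end{proof}

We now prove the theorem.

\emph{Step 1: a nearby polynomial divisible by $A_*$.} If $k=0$, put $A'=\hat A$. Otherwise Theorem \ref{thm:any} and Proposition \ref{prop:omega}(a) give $\|\zeta(\hat A)\|=O_P(L)$. For a fixed $\kappa>0$, each $p_j$ then lies within $\varepsilon^\kappa$ of a root of $\hat A$ with probability tending to one. Form $A'$ from $\hat A$ by replacing every root within $\varepsilon^\kappa$ of some $p_j$ by that $p_j$. This operation commutes with conjugation. So $A'$ is admissible, has degree $\hat n$, is divisible by $A_*$, and satisfies $\|A'-\hat A\|\le C\varepsilon^\kappa$.

\emph{Step 2: part (a).} Put $s=\tau_*-\hat\tau\le\tau_*$. By \eqref{eq:basic} and Lemma \ref{lem:detwide},
\begin{equation}\label{eq:s}
0\le\hat D\le2Ls+O_P(L).
\end{equation}
Hence $s\ge-O_P(1)$. Suppose now that $s\ge0$, and let $I$ be the set of integers in $[\tau_*/2,3\tau_*/4]$. Uniformly on $I$, \eqref{eq:vander} gives $\rho^{-t}\Delta_{\hat A}(t)=o_P(1)$, and \eqref{eq:eA} gives $\rho^{-t}(e_{\hat A}-e_{A'})(t)=o_P(1)$. By Lemma \ref{lem:excite} applied to $A'$, with probability tending to one,
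\[
\sum_{t\in I}\rho^{-2t}(T_{\hat A}g)(t)^2\ge L/C .
\]

To bound the same sum from above, write $T_{\hat A}g=T_{\hat A}\hat g+T_{\hat A}(g-\hat g)$. By \eqref{eq:equiv}, $\|g-\hat g\|^2\le C\varepsilon^2(1+\hat D)$. So the sum is at most
\[
C(1+\hat D)\max_{t\in I}\rho^{-2t}(W_t+\varepsilon^2),
\]
with $W$ evaluated at $\hat\theta$. For $t\in I$ we have $\rho^{-2t}\varepsilon^2\le\rho^{\tau_*/2}\le\bar\lambda^{s/2}$ and
\[
\rho^{-2t}W_t\le C(\hat\lambda/\rho)^{\tau_*/2}=C\hat\lambda^{s/2}\le C\bar\lambda^{s/2}.
\]
Combining these bounds with \eqref{eq:s} gives $\bar\lambda^{-s/2}\le Cs+O_P(1)$. Thus $|s|=O_P(1)$, which is (a).

\emph{Step 3: part (c).} By Step 2 it suffices to work on the event $\hat\theta\in\Gamma_H$, for a fixed $H$. Write $U(A)=U(A,\hat c,\hat\lambda)$, and let $\hat E$ be the value of $E$ at $(\hat\theta,\hat g)$. Let $A''$ be any admissible polynomial of degree $\hat n$ that is divisible by $A_*$. Compare $(\hat\theta,\hat g)$ with the hyper-parameter $(A'',\hat c,\hat\lambda)$ and the sequence $x$ from the last part of Lemma \ref{lem:expand}. Lemmas \ref{lem:detwide} and \ref{lem:expand} give
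\[
\hat E^2+U(\hat A)\le U(A'')+CZ(1+\hat E)+CZ^2 .
\]
By \eqref{eq:eA} and \eqref{eq:W}, $|U(\hat A)-U(A')|\le CL\varepsilon^\kappa\le1$. Therefore
\begin{equation}\label{eq:compare}
\tfrac12\hat E^2+U(A')\le U(A'')+CZ^2 .
\end{equation}
Taking $A''=A'$ shows that $\hat E=O_P(1)$. Lemma \ref{lem:expand} now yields
\begin{equation}\label{eq:final}
\|\hat g-g-\varepsilon\eta\|=O_P(\varepsilon),\qquad |\hat A(p_j)|=O_P(\varepsilon|p_j|^{-\nu})=O_P\big(\varepsilon^{1-\gamma(p_j)}\big).
\end{equation}
The first $\nu$ entries of $\eta$ are Gaussian with covariance $R_\nu^{-1}$, whose eigenvalues are $\asymp1$. Hence $\|\eta\|^2=\tr R_\nu^{-1}+O_P(\sqrt L)$, and (c) follows.

\emph{Step 4: part (b).} Write $A'=A_*B$ and $\lambda=\hat\lambda$. Suppose that $B$ has a root $\beta$ with $|\beta|>\lambda$. For a monic, possibly complex, polynomial $P$ of degree $\hat n$ with roots in the unit disc, put
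\[
\tilde U(P)=\frac1{\hat c\lambda^2}\sum_{t=0}^{\nu-\hat n-1}\lambda^{-2t}|(P(q)h)(t)|^2 .
\]
For admissible $P$ we have $U(P)=\tilde U(P)+O(1)$.

Let $P=(q-\beta)P_1$ and $P^\flat=(q-\lambda^2/\bar\beta)P_1$. Put $\phi_t=\lambda^{-t}(P_1(q)h)(t)$, which is bounded for $t\le\nu$. The terms of the sums for $P$ and $P^\flat$ are $|\lambda\phi_{t+1}-\beta\phi_t|^2$ and $(\lambda/|\beta|)^2|\bar\beta\phi_{t+1}-\lambda\phi_t|^2$, respectively. The identity
\[
|\lambda\phi_{t+1}-\beta\phi_t|^2-|\bar\beta\phi_{t+1}-\lambda\phi_t|^2=(\lambda^2-|\beta|^2)(|\phi_{t+1}|^2-|\phi_t|^2)
\]
has a right side that telescopes. Hence $\tilde U(P^\flat)=(\lambda/|\beta|)^2\tilde U(P)+O(1)$.

Reflect the root $\beta$ of $B$ in this way, and also $\bar\beta$ if $\beta$ is not real. This turns $A'$ into an admissible $A''$, divisible by $A_*$, with
\[
U(A'')\le(\lambda/|\beta|)^2U(A')+C .
\]
By Lemma \ref{lem:excite} and \eqref{eq:W}, $U(A')\ge L/C$. So \eqref{eq:compare} gives $1-\lambda^2/|\beta|^2\le CZ^2/L$. Together with (a), this shows that all roots of $B$ have modulus at most $\rho+O_P(1/L)$.

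In particular, with probability tending to one, no $p_j$ is a root of $B$. Then exactly one root $\hat p_j$ of $\hat A$ was moved to $p_j$ in Step 1, and the other roots of $\hat A$ are those of $B$. Hence $|\hat p_j-p_j|\asymp|\hat A(p_j)|$, and \eqref{eq:final} proves (b).

\subsection*{Proof of Theorem \ref{thm:lowerg}}

We use the standard Bayesian argument. Fix $g_0\in\Greg(k,\rho,M)$. As in the proof of Theorem \ref{thm:lower}, there is $\alpha_0>0$ such that $g_0+x\in\Greg(k,\rho,2M)$ whenever $x$ is real and $|x(t)|\le\alpha_0\rho^t$ for all $t$.

Put $\nu'=\nu-\lceil\sqrt\nu\rceil$. Let the $x(t)$, $t<\nu'$, be independent $\mathcal N(0,L\varepsilon^2)$ variables, and let $x(t)=0$ for $t\ge\nu'$. For $t<\nu'$ we have $\rho^t\ge\varepsilon\rho^{-\sqrt\nu}$. By Chebyshev's inequality, $g=g_0+x$ therefore belongs to the class with prior probability tending to one.

The posterior of the first $\nu'$ entries of $x$ is Gaussian with covariance $\varepsilon^2P$, where $P=(R_{\nu'}+L^{-1}I)^{-1}$. The matrix $R_\nu^{-1}-\diag(R_{\nu'}^{-1},0)$ has rank at most $\nu-\nu'$ and bounded norm. Thus $\tr P=\tr R_\nu^{-1}+O(\sqrt L)$.

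By Anderson's inequality \cite{Anderson}, among balls of a given radius, the one centered at the mean has the largest Gaussian probability. So the prior average of $\mathbb P(\|\tilde g-g\|^2<(1-\delta)\varepsilon^2\tr R_\nu^{-1})$ is at most
\[
\mathbb P\big(\|\chi\|^2<(1-\delta)\tr R_\nu^{-1}\big),\qquad \chi\sim\mathcal N(0,P).
\]
This tends to zero, because $\|\chi\|^2=\tr R_\nu^{-1}+O_P(\sqrt L)$ and $\tr R_\nu^{-1}\asymp L$.

\subsection*{Proof of Theorem \ref{thm:eff}}

\emph{Part (a).} Take $\theta_0=(A_*,c_0,0)$. The sequence $T_{A_*}g$ is supported on $t<k$, so Lemma \ref{lem:det}(a) gives
\begin{equation}\label{eq:bench}
\Lc(\hat\theta,\hat g)\le\Lc(\theta_0,g)\le2kL+C .
\end{equation}
By Lemma \ref{lem:noise}, $\hat D+J(\hat\theta)=O_P(L)$. Fix an integer $j\ge1$. If $\hat\tau\ge2j$, then $W_t\ge\varepsilon$ for $t<j$. Lemma \ref{lem:det}(a) and persistent excitation then give $J(\hat\theta)\ge jL-C_j$. As $j$ is arbitrary, $\hat\tau=O_P(1)$.

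Work on the event $\hat\tau\le H$, let constants depend on $H$, and put $t_0=\lceil H\rceil+2\bar n$. For $t\ge t_0-\bar n$ we have $W_t^{1/2}\le C\varepsilon\bar\lambda^t$, and so
\begin{equation}\label{eq:short}
|(T_{\hat A}\hat g)(t)|\le C\varepsilon\hat D^{1/2}\bar\lambda^t .
\end{equation}
Let $z=(\hat g-g)/\varepsilon$ and $z'=T_{A_*}T_{\hat A}z$. Since $T_{\hat A}T_{A_*}g$ vanishes for $t\ge2\bar n$, \eqref{eq:short} gives $|z'(t)|\le C\hat D^{1/2}\bar\lambda^t$ for $t\ge t_0$. Also $\|z'\|_R\le C\hat D^{1/2}$, and hence $\|z'\one_{t<t_0}\|_R\le C\hat D^{1/2}$. By persistent excitation, the bound on $|z'(t)|$ holds for $t<t_0$ as well. Now \eqref{eq:stable} gives
\[
|z(t)|\le C\hat D^{1/2}\mu^t\qquad\text{for all }t .
\]
Consequently $|\xi^\top z|\le O_P(1)\hat D^{1/2}$. Insert this bound, and the lower bounds of Lemma \ref{lem:det}(a) for $s_0,\dots,s_{\hat n}$, into \eqref{eq:bench}. We get
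\begin{equation}\label{eq:order}
\tfrac12\hat D+2\hat nL+\log(1+\hat\lambda^2/\varepsilon^2)\le2kL+O_P(1).
\end{equation}

For $t_0\le t<t_0+k$,
\[
\sum_jr_j\hat A(p_j)p_j^{t-\hat n}=(T_{\hat A}\hat g)(t)-\varepsilon(T_{\hat A}z)(t)=O(\varepsilon\hat D^{1/2}).
\]
Inverting the Vandermonde matrix gives $|\hat A(p_j)|\le C\varepsilon\hat D^{1/2}=o_P(1)$ for all $j$. So $\hat n\ge k$ with probability tending to one. Then \eqref{eq:order} forces $\hat n=k$, $\hat D=O_P(1)$ and $\hat\lambda=O_P(\varepsilon)$. The bounds on $z$ and $\hat A(p_j)$ give the remaining claims of (a).

\emph{Part (b).} If $\lambda_0>0$, then $\hat\lambda=O_P(\varepsilon)$ implies that $\hat\lambda=0$ with probability tending to one. In that case $\hat g=x(\hat\vartheta)$. By (a), and because the $\hat b_i$ are the first $k$ entries of $T_{\hat A}\hat g$, we have $\hat\vartheta=\vartheta_*+\varepsilon\hat s$ with $\hat s=O_P(1)$.

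We first check that $\mathcal I=\Psi^\top R\Psi$ has eigenvalues $\asymp1$. Write the transform of $g$ as $b/a$, where $a$ and $b$ are coprime polynomials in $q^{-1}$, $a$ has degree $k$ and constant term $1$, and $b$ has degree less than $k$. The sequence $\Psi s$ has transform $(a\dot b-b\dot a)/a^2$, where $\dot a$ and $\dot b$ are the variations specified by $s$. If the numerator vanishes, then $a$ divides $\dot a$. As $\dot a$ has degree at most $k$ and no constant term, this forces $s=0$. The numerator has degree less than $2k$, so \eqref{eq:young} and persistent excitation give $\|\Psi s\|_R\asymp\|s\|$.

For $n=k$ and $\lambda=0$, let $Q_k$ be the Gram matrix of $T_A^{-1}\delta_0,\dots,T_A^{-1}\delta_{k-1}$ with respect to $\|\cdot\|_R$. Its eigenvalues are $\asymp1$, and
\[
\|x(\vartheta)\|_\theta^2+J(\theta)-2kL=c^{-1}\sum_ib_i^2+\log\det(\varepsilon^2I+cQ_k).
\]
Near $\vartheta_*$, the derivatives of $x(\vartheta)(t)$ up to second order are $O(\mu^t)$. The displayed function is therefore Lipschitz in $\vartheta$, uniformly in $N$ and $c$.

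Keep $c=\hat c$ and $\lambda=0$, and let $\Lc(s)$ be the criterion \eqref{eq:crit} at $\vartheta=\vartheta_*+\varepsilon s$. Taylor's formula gives, uniformly for bounded $s$,
\[
\Lc(s)-\Lc(0)=s^\top\mathcal Is-2s^\top\Psi^\top\xi+o_P(1).
\]
The quadratic is minimized at $s^\circ=\mathcal I^{-1}\Psi^\top\xi=O_P(1)$. Since all $|p_j|<\bar\lambda$, this point is feasible with probability tending to one. From $\Lc(\hat s)\le\Lc(s^\circ)$ we get $\hat s-s^\circ=o_P(1)$. Hence
\[
\|\hat g-g-\varepsilon\Psi s^\circ\|=o_P(\varepsilon),\qquad \varepsilon s^\circ=(\Psi^\top\Phi^\top\Phi\Psi)^{-1}\Psi^\top\Phi^\top V,
\]
which is the assertion of (b).

\end{document}
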